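# JAW with Cross-Fitted Weights: A Square-Root Law for Worst-Case Coverage under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the guarantee of JAW, the jackknife+ weighted by likelihood ratios, survives when the ratios are learned from the training sample. With the true ratio, the miscoverage is at most $2\alpha$. With a ratio learned on separate data to expected total variation error $\epsilon$, it is at most $2\alpha+\epsilon$. We show that this bound fails for leave-one-out weights. For every absolutely continuous shift with atomless covariates, the large-sample worst-case miscoverage over symmetric predictors and weight learners has order $\alpha+\sqrt\epsilon$, and its slope at $\epsilon=0$ is exactly $1/\alpha$. For weights averaged over all leave-$m$-out fits, we prove the finite-sample bound $2\alpha+2\epsilon+4\sqrt{\gamma_m\epsilon}$ with no stability assumption. Here $\gamma_m$ is the power of the best level-$1/m$ test between the two covariate distributions. A similar bound, with a vanishing remainder, holds for $K$-fold cross-fitting. For fixed $m$, atomless covariates and large samples, a construction matches these bounds up to a constant and a logarithmic factor.

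## 1 Introduction

**Auditing without a holdout set.** An auditor who needs predictive intervals under covariate shift may have no data to spare. JAW [Prinster et al., 2022] is designed for this situation. It computes a leave-one-out residual at every training point and weights it by the likelihood ratio between the test and training covariates. Its miscoverage is at most $2\alpha$ for every symmetric fitting algorithm, however unstable. The theorem assumes that the likelihood ratio is known.

**Estimated weights.** In practice the ratio is learned too. If it is learned on separate data, the argument of Lei and Candès [2021] shows that its total variation error $\epsilon$ costs at most $\epsilon$ in coverage. This brings back the sample splitting that JAW is meant to avoid. The natural alternative is to treat the weights as JAW treats the residuals, and compute each point's weight from a fit that leaves the point out. Every weight is then an out-of-sample evaluation, so one might expect the same bound.

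**Fold size and shift.** That expectation is wrong. A leave-one-out weight is accurate on average, but its errors can concentrate on the few training points that decide whether the test label is covered. Leaving out larger folds limits this effect, and the fold size needed depends on the shift.

In this work we determine how far JAW's guarantee extends to cross-fitted weights. **Our results are the following:**

1. We prove a coverage guarantee for JAW with an arbitrary symmetric weight learner (Theorem 1). It is finite-sample for weights averaged over all leave-$m$-out fits, and has a vanishing remainder for $K$ folds.
2. For atomless covariates, fixed $m$ and $n\to\infty$, we give a lower bound that matches up to a constant and a logarithmic factor (Theorem 2). In this setting the worst-case miscoverage is $O(\alpha)$ if and only if $\epsilon=O(\alpha)$ and $\gamma_m\epsilon=O(\alpha^2)$.
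3. In the same setting with $m=1$, we show that the smallest coefficient $C$ in a bound $2\alpha+C\epsilon$ is exactly $1/\alpha$ (Theorem 3).

The lower bounds use predictors and learners tailored to the distributions and the sample size. They limit what can be guaranteed for black-box algorithms and do not describe typical performance.

## 2 Preliminaries and Related Work

### 2.1 Covariate shift

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ be independent, with

$$Z_1,\dots,Z_n\sim P\times P_{Y|X},\qquad Z_{n+1}\sim Q\times P_{Y|X}.$$

Throughout, $Q\ll P$, $w=\mathrm dQ/\mathrm dP$ and $0<\alpha<1/2$. We describe the shift by the power of the best level-$t$ test of $P$ against $Q$ from one observation:

$$\pi(t)=\sup\{\mathbb E_Q\psi:\ 0\le\psi\le1,\ \mathbb E_P\psi\le t\}=\min_{\tau\ge0}\big\{\tau t+\mathbb E_P(w-\tau)_+\big\},\qquad 0<t\le1. \tag{1}$$

The second equality follows from the Neyman–Pearson lemma. The function $\pi$ is concave and nondecreasing, satisfies $\pi(t)\ge t$, and tends to zero as $t\to0$. We write

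$$\gamma_m=\pi(1/m).$$

### 2.2 Jackknife+ and JAW

Let $\widehat\mu_{-j}$ be fitted without $Z_j$ by an algorithm that treats its inputs symmetrically, and let $R_j=|Y_j-\widehat\mu_{-j}(X_j)|$. Given weights $v_1,\dots,v_{n+1}\ge0$, put $p_j=v_j/\sum_{l\le n+1}v_l$. The JAW interval $\widehat C$ is the closed interval whose lower and upper endpoints are

$$\begin{aligned}
&\sup\Big\{y:\sum_{j\le n}p_j\mathbf 1\{\widehat\mu_{-j}(X_{n+1})-R_j\ge y\}\ge1-\alpha\Big\},\\
&\inf\Big\{y:\sum_{j\le n}p_j\mathbf 1\{\widehat\mu_{-j}(X_{n+1})+R_j\le y\}\ge1-\alpha\Big\}.
\end{aligned}\tag{2}$$

If all weights vanish, we set $\widehat C=\mathbb R$. Equal weights give the jackknife+ of Barber et al. [2021]. Prinster et al. [2022] prove that $v_j=w(X_j)$ gives $\mathbb P\{Y_{n+1}\notin\widehat C\}\le2\alpha$.

Both proofs compare pairs of points through leave-two-out fits and bound the share of "strange" points in the resulting tournament. Barber et al. [2023] use such a count for fixed weights, and Gasparin [2026] relates it to $p^*$-values. Our upper bounds start from the same count. The new difficulty is that the weight of a point depends on which other point is playing the test role.

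### 2.3 Conformal prediction with estimated weights

Weighted conformal prediction is due to Tibshirani et al. [2019]. Lei and Candès [2021] bound its coverage loss for an independently estimated ratio by the total variation error; see also Barber and Tibshirani [2025, Theorem 4]. Their argument applies to JAW unchanged. If $\widehat w$ is independent of $Z_1,\dots,Z_{n+1}$ and $\int\widehat w\,\mathrm dP=1$, JAW is valid for test covariates drawn from $\widehat wP$. Hence

$$\mathbb P\{Y_{n+1}\notin\widehat C\}\le2\alpha+\mathbb E\,d_{\rm TV}(\widehat wP,Q). \tag{3}$$

This is the closest earlier result to ours.

Other results on learned weights use more structure. Pournaderi and Xiang [2024] give training-conditional bounds for the weighted jackknife+ under stability assumptions, with an added $\ell_1$ term for estimated ratios. Pournaderi [2026] allows the ratio in split conformal prediction to be fitted on the calibration covariates, asymptotically and under Donsker-type and consistency conditions. Qiu et al. [2023] and Yang et al. [2024] obtain asymptotic validity from doubly robust constructions. We know of no earlier guarantee or lower bound for JAW with an unrestricted predictor and an unrestricted cross-fitted weight learner.

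On the negative side, Bian and Barber [2023] show that the jackknife+ can fail to have training-conditional coverage. Their example keeps marginal coverage, which is what fails here. One of our constructions borrows their idea of letting the fit depend on a modular sum over the data.

## 3 Main results

### 3.1 JAW with cross-fitted weights

Fix $1\le m<n$. A *weight learner* maps $n-m$ training points, treated symmetrically, to a function $\widehat w:\mathbb R^d\to[0,\infty)$. The learner and the predictor may also use auxiliary randomness that is independent of $Z_1,\dots,Z_{n+1}$ and shared by all fits, such as an unlabeled sample from $Q$. All maps are assumed measurable.

The learner has *error at most $\epsilon$* if, averaging over its inputs and a fresh $X\sim P$,

$$\mathbb E\big(w(X)-\widehat w(X)\big)_+\le\epsilon\qquad\text{and}\qquad\mathbb E\big(\widehat w(X)-w(X)\big)_+\le\epsilon. \tag{4}$$

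For a *normalized* learner, meaning that $\int\widehat w\,\mathrm dP=1$ always, both quantities equal $\mathbb E\,d_{\rm TV}(\widehat wP,Q)$.

Let $\mathcal F$ be a family of $m$-subsets of $[n]=\{1,\dots,n\}$, and let $\widehat w_{-F}$ be fitted without the points in $F$. We use (2) with

$$v_j=\operatorname*{average}_{F\in\mathcal F,\ F\ni j}\widehat w_{-F}(X_j)\quad(j\le n),\qquad v_{n+1}=\operatorname*{average}_{F\in\mathcal F}\widehat w_{-F}(X_{n+1}). \tag{5}$$

We consider two designs:

- In the *complete design*, $\mathcal F$ contains all $m$-subsets. These are the out-of-bag weights of a subsampling ensemble.
- In the *$K$-fold design*, $\mathcal F$ is a partition into $K=n/m$ folds, as in cross-fitting [Chernozhukov et al., 2018].

For $m=1$ both give leave-one-out weights. The predictor is always fitted by leaving out one point, as in JAW.

### 3.2 Coverage guarantee

**Theorem 1.** *Take any symmetric predictor and any weight learner with error at most $\epsilon$.*

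*(a) For the complete design and all $n>m$,*

$$\mathbb P\{Y_{n+1}\notin\widehat C\}\le2\alpha+2\epsilon+4\sqrt{\gamma_m\epsilon}.$$

*(b) For the $K$-fold design,*

$$\mathbb P\{Y_{n+1}\notin\widehat C\}\le2\alpha+3\epsilon+4\sqrt{\gamma_m\epsilon}+\delta_n,$$

*where $\delta_n\to0$ depends only on $n$ and the distribution of $w(X)$ under $P$.*

**Remarks.** The proof is in Appendix A.

1. Neither $w$ nor $\widehat w$ needs to be bounded or to have a second moment. At $\epsilon=0$, part (a) is the original JAW guarantee.
2. If $K$ is fixed and $n\to\infty$, then $\gamma_m\to0$ and the bound becomes linear in $\epsilon$. The square root matters when the folds are small relative to the shift.

**Proof sketch.**

1. *Setup:* Let each of the $n+1$ points play the test role in turn. Give each point a reference weight by averaging its estimated weights, capped at the true weight, over all fits that omit it.
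2. *Bounding the weight of strange points:* Run the tournament count with the reference weights.
3. *Dependence on the test point:* The discrepancy between the actual and reference weights is a covariance over a random held-out set. One factor is a mean of $m$ sampled terms, so it has small variance.
4. *Connection to the shift:* Truncate the weights at $\tau$ to control this variance. The cost is $\tau/m+\mathbb E_P(w-\tau)_+$, whose minimum is $\gamma_m$.

### 3.3 Lower bound

Fix $P$, $Q$, $P_{Y|X}$, $\alpha$, $\epsilon$, $m$ and one of the two designs. For each $n$, take the supremum of $\mathbb P\{Y_{n+1}\notin\widehat C\}$ over symmetric predictors and weight learners with error at most $\epsilon$. Let $\underline M$ and $\overline M$ be the lower and upper limits of this supremum as $n\to\infty$, along multiples of $m$ for the $K$-fold design.

**Theorem 2.** *Let $P$ be atomless and $0<\epsilon\le1/2$, and put $\Lambda=\lceil1+\log_+(\sqrt{\gamma_m\epsilon}/\alpha)\rceil$. For every $Q\ll P$, every $P_{Y|X}$, every fixed $m$ and both designs,*

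$$\underline M\ \ge\ \max\left\{\alpha+\epsilon,\ \ \frac1{102}\sqrt{\epsilon\,\max\Big(\frac{\gamma_m}{\Lambda},\frac1m\Big)}\right\}.$$

*The learners that give this bound are normalized.*

**Corollary 1.** *Over any family of problems satisfying the assumptions of Theorem 2, $\overline M/\alpha$ is bounded if and only if both $\epsilon/\alpha$ and $\gamma_m\epsilon/\alpha^2$ are bounded. The same holds for $\underline M/\alpha$.*

*Proof.* With $z=\sqrt{\gamma_m\epsilon}/\alpha$, Theorems 1 and 2 give

$$\max\left\{1+\frac\epsilon\alpha,\ \frac{z}{102\sqrt{2+\log_+z}}\right\}\le\frac{\underline M}\alpha\le\frac{\overline M}\alpha\le2+\frac{3\epsilon}\alpha+4z.\qquad\square$$

**Remarks.** The proof of Theorem 2 is in Appendix C.

1. For $m=1$, the worst case is $\Theta(\alpha+\sqrt\epsilon)$ with universal constants. If $w\le B$, it is $\Theta(\alpha+\epsilon+\sqrt{\epsilon/m})$ with constants depending only on $B$.
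2. Lowering the nominal level does not remove the loss, because $\underline M\ge\sqrt{\epsilon/m}/102$ for every $\alpha$. To guarantee miscoverage $q$, leave-one-out weights need error $O(q^2)$. By (3), error of order $q$ suffices for independent weights.

**Proof sketch.**

1. *Candidate regions:* Take many independent regions of test probability $g$. Choose their number so that the emptiest one holds about $k$ of the $n+1$ points, a fraction $\rho$ of its expected count.
2. *The predictor:* It makes its largest errors in the emptiest region.
3. *The learner:* It uses the true ratio, but trims any region in which it sees at most $k-2$ points. This is rare, and its error is $O(g\rho^2)$.
4. *The failure:* With probability of order $g\rho$, the emptiest region holds exactly $k$ points, including the test point. A fit that omits a training point of that region then sees at most $k-2$ of them and trims it. The points whose residuals should have widened the interval lose their weight.

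Setting $g\rho^2\asymp\epsilon$ gives miscoverage of order $\sqrt{g\epsilon}$.

### 3.4 The exact coefficient for leave-one-out weights

The constant in Theorem 2 is small. The next result shows that (3) fails for leave-one-out weights at every level $\alpha$.

**Theorem 3.** *Let $m=1$ and let $P$ be atomless. For every $Q\ll P$, every $P_{Y|X}$ and every $\epsilon>0$,*

$$\overline M\le\alpha+\sqrt{\alpha^2+2\epsilon}\le2\alpha+\epsilon/\alpha. \tag{6}$$

*For every $t\in(0,1/2)$ such that $s_t:=2\alpha/(1-2t+2t^2)<1$, normalized learners give*

$$\underline M\ge2\alpha+(s_t-2\alpha)\Big(1-e^{-\epsilon/(ts_t^2)}\Big). \tag{7}$$

*Consequently, both $(\underline M-2\alpha)/\epsilon$ and $(\overline M-2\alpha)/\epsilon$ tend to $1/\alpha$ as $\epsilon\to0$.*

The proof is in Appendix D.

## 4 Examples

**Size of the loss.** Take $\alpha=0.1$ and $\epsilon=0.01$. With independent normalized weights, the miscoverage is at most $0.21$. With leave-one-out weights of the same accuracy, Theorem 3 with $t=1/5$ places the large-sample worst case between $0.241$ and $0.274$. As $\epsilon\to0$, the loss becomes ten times the loss allowed by (3).

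**Effect of the magnitude of the shift.** Suppose that $\epsilon\asymp\alpha$. By Corollary 1, cross-fitting keeps the worst-case miscoverage of order $\alpha$ exactly when $\gamma_m=O(\alpha)$. Table 1 evaluates this condition for three shifts, where $\Phi$ is the standard normal distribution function.

*Table 1: Fold size at which $\gamma_m$ reaches $\alpha$.*

| Shift | $\gamma_m$ | $\gamma_m\le\alpha$ when $m$ is at least |
|---|---|---|
| None | $1/m$ | $1/\alpha$ |
| Selection of a subpopulation of mass $1/B$ | $\min(1,B/m)$ | $B/\alpha$ |
| Tilting of $N(0,I)$ by $\exp(x^\top\beta)$ | $\Phi\big(\lVert\beta\rVert+\Phi^{-1}(1/m)\big)$ | $1/\Phi\big(\Phi^{-1}(\alpha)-\lVert\beta\rVert\big)$ |

With no shift, the threshold is about the smallest calibration size at which split conformal prediction returns a finite interval. Under exponential tilting it grows quickly. At $\alpha=0.1$ it is $10$ for $\beta=0$ and about $285$ for $\lVert\beta\rVert=\sqrt2$.

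## 5 Conclusion and Future Work

Leaving out one point protects JAW from an unstable predictor, but gives much weaker protection from an unstable weight learner. We proved a guarantee for cross-fitted weights and showed that its square-root term is necessary in the worst case, up to a logarithmic factor.

We have not determined whether the factor $\Lambda$ is needed for general shifts, and our lower bounds keep $m$ fixed as $n$ grows. Our square-root constructions also use learners that are usually exact and occasionally far off. Better guarantees may hold if the error is controlled almost surely, or for particular learners such as logistic regression.

## References

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. *The Annals of Statistics*, 49(1):486–507, 2021.

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Conformal prediction beyond exchangeability. *The Annals of Statistics*, 51(2):816–845, 2023.

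R. F. Barber and R. J. Tibshirani. Unifying different theories of conformal prediction. arXiv:2504.02292, 2025.

M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 17(2), 2023.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

M. Gasparin. Jackknife+: new insights, extensions and merging. arXiv:2612.13491, 2026.

L. Lei and E. J. Candès. Conformal inference of counterfactuals and individual treatment effects. *Journal of the Royal Statistical Society, Series B*, 83(5):911–938, 2021.

L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1):1–7, 1979.

A. A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 4:465–478, 1940.

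M. Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.

M. Pournaderi and Y. Xiang. Training-conditional coverage bounds under covariate shift. arXiv:2405.16594, 2024.

D. Prinster, A. Liu, and S. Saria. JAWS: Auditing predictive uncertainty under covariate shift. *Advances in Neural Information Processing Systems*, 35, 2022. Earlier version: *JAW: Guaranteed Predictive Inference under Covariate Shift*.

H. Qiu, E. Dobriban, and E. Tchetgen Tchetgen. Prediction sets adaptive to unknown covariate shift. *Journal of the Royal Statistical Society, Series B*, 85(5), 2023.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. *Advances in Neural Information Processing Systems*, 32, 2019.

V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika*, 107(4):791–808, 2020.

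Y. Yang, A. K. Kuchibhotla, and E. Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. *Journal of the Royal Statistical Society, Series B*, 86(4), 2024.

## Appendix A: Proof of Theorem 1

In all appendices, $N=n+1$ and $w_i=w(X_i)$.

### A.1 Setup

Let $\tau$ attain the minimum in (1) at $t=1/m$. Put $\gamma'=\tau/m$ and $\gamma''=\mathbb E_P(w-\tau)_+$, so that $\gamma_m=\gamma'+\gamma''$. Write $q=\mathbb P\{Y_N\notin\widehat C\}$ and $\bar w=N^{-1}\sum_{i\le N}w_i$.

Let $\mathbb E_0$ denote expectation when all $N$ points are i.i.d. from $P\times P_{Y|X}$, including the auxiliary randomness. The true expectation of a quantity $f$ is $\mathbb E_0[w_Nf]$.

For $i\ne j$, let $\widetilde\mu_{ij}$ be fitted on all points except $i$ and $j$, and put

$$L_{ij}=\mathbf 1\big\{|Y_j-\widetilde\mu_{ij}(X_j)|\ge|Y_i-\widetilde\mu_{ij}(X_i)|\big\},\qquad L_{ii}=1.$$

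Then $L_{ij}+L_{ji}\ge1$. If $Y_N\notin\widehat C$, then by (2) the training points with $R_j<|Y_N-\widehat\mu_{-j}(X_N)|$ have normalized weight at least $1-\alpha$. Hence

$$Y_N\notin\widehat C\quad\Longrightarrow\quad\sum_{j\le N}v_jL_{Nj}\le\alpha\sum_{j\le N}v_j. \tag{8}$$

For $G\subset[N]$ with $|G|=m+1$, let $\widehat w_G$ be fitted on the points outside $G$. For $j\in G$, split $\widehat w_G(X_j)$ into

$$u_{G,j}=\min\{w_j,\widehat w_G(X_j)\},\qquad o_{G,j}=(\widehat w_G(X_j)-w_j)_+.$$

Let $u_{ij}$ and $o_{ij}$ be their averages over all $G\supseteq\{i,j\}$, allowing $i=j$. The reference weight is $u_j=u_{jj}$. By (4),

$$\mathbb E_0(w_j-u_{ij})\le\epsilon,\qquad\mathbb E_0\,o_{ij}\le\epsilon. \tag{9}$$

For $i\ne j$, the triple $(w_j,u_{ij},o_{ij})$ is independent of $Z_i$.

In the $K$-fold case we may take the partition uniformly at random without changing $q$. When $i$ plays the test role with design $\mathcal F$ on $[N]\setminus\{i\}$, point $j$ receives weight $u^{\mathcal F}_{ij}+o^{\mathcal F}_{ij}$, where each part is averaged as in (5). The means of these parts over $\mathcal F$ are $u_{ij}$ and $o_{ij}$.

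Fix a cutoff $c\in(0,\infty]$. Let $\sigma_i\in[0,1]$ be $\mathbf 1\{w_i\le c\}$ times the probability over $\mathcal F$ that the interval misses $Y_i$ when $i$ is the test point. Put

$$t_i=\sigma_iu_i,\qquad T=\frac1N\sum_it_i.$$

By symmetry, $q\le\mathbb E_0[N^{-1}\sum_iw_i\sigma_i]+Q(w>c)$. Since $w_i\sigma_i\le t_i+(w_i-u_i)$,

$$q\le\mathbb E_0T+\epsilon+Q(w>c). \tag{10}$$

### A.2 Bounding the weight of strange points

We have $u^{\mathcal F}_{ij}\le w_j$ and $L_{ii}=1>\alpha$. So by (8), a miss at $i$ implies

$$\sum_ju^{\mathcal F}_{ij}L_{ij}\le\alpha N\bar w+\alpha\sum_{j\ne i}o^{\mathcal F}_{ij}.$$

Multiply by the indicator that there is a miss and $w_i\le c$, and average over $\mathcal F$. This gives

$$\sigma_i\sum_ju_{ij}L_{ij}\le\sigma_i\alpha N\bar w+\alpha\sum_{j\ne i}o_{ij}+N\xi_i, \tag{11}$$

where

$$\xi_i=\frac{\mathbf 1\{w_i\le c\}}N\,\mathbb E_{\mathcal F}\Big|\sum_j(u^{\mathcal F}_{ij}-u_{ij})L_{ij}\Big|.$$

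Because $L_{ij}+L_{ji}\ge1$ and $\sigma_j\le1$,

$$\frac{T^2}2\le\frac1{N^2}\sum_{i,j}t_it_jL_{ij}\le\frac1{N^2}\sum_iu_i\sigma_i\sum_ju_{ij}L_{ij}+\Delta,$$

where $\Delta=N^{-2}\sum_{i\ne j}t_i\sigma_jL_{ij}(u_j-u_{ij})$. Using (11) and $u_i\le w_i$,

$$\frac{T^2}2\le\alpha\bar wT+\alpha V+\Xi+\Delta,\qquad V=\frac1{N^2}\sum_{i\ne j}w_io_{ij},\qquad\Xi=\frac1N\sum_iw_i\xi_i. \tag{12}$$

### A.3 Dependence on the test point

We claim that

$$\Delta\le T\sqrt{\gamma'D}+D',\qquad D=\frac1N\sum_j(w_j-u_j),\qquad D'=\frac1{N^2}\sum_{i\ne j}(w_i-\tau)_+(w_j-u_{ij}). \tag{13}$$

Write $t_i=\min(t_i,\tau)+(t_i-\tau)_+$. The second part contributes at most $D'$ to $\Delta$, because $t_i\le w_i$ and $u_j\le w_j$.

For the first part, fix the data and $j$, and put $a_i=\min(t_i,\tau)L_{ij}$ for $i\ne j$. Let $I$ be a uniform $m$-subset of $[N]\setminus\{j\}$, and put $U=u_{I\cup\{j\},j}$ and $\bar a_I=m^{-1}\sum_{i\in I}a_i$. Then $U$ has mean $u_j$, its mean given $i\in I$ is $u_{ij}$, and $i\in I$ has probability $m/n$. Therefore

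$$\sum_{i\ne j}a_i(u_j-u_{ij})=-n\operatorname{Cov}(\bar a_I,U).$$

Since $0\le U\le w_j$, we have $\operatorname{Var}U\le u_j(w_j-u_j)$. For sampling without replacement,

$$\operatorname{Var}\bar a_I\le\frac1{mn}\sum_{i\ne j}a_i^2\le\frac{\gamma'NT}n.$$

Thus $\sum_{i\ne j}a_i(u_j-u_{ij})\le N\sqrt{\gamma'Tu_j(w_j-u_j)}$. Multiply by $\sigma_j/N^2$, use $\sigma_j\le\sqrt{\sigma_j}$, and sum over $j$. By Cauchy–Schwarz, the first part contributes at most

$$\sqrt{\gamma'T}\cdot\frac1N\sum_j\sqrt{t_j(w_j-u_j)}\le T\sqrt{\gamma'D}.$$

This proves (13).

### A.4 Taking expectations

Let $x\ge0$ solve $x(x+2\alpha\bar w)=2\alpha V$. Then

$$T\le2\alpha\bar w+x+2\sqrt{\gamma'D}+\sqrt{2(D'+\Xi)}. \tag{14}$$

Indeed, if $T$ exceeded the right side, multiplying by $T$ would give

$$T^2>2\alpha\bar wT+x(x+2\alpha\bar w)+2T\sqrt{\gamma'D}+2(D'+\Xi),$$

which contradicts (12) and (13).

By (9) and independence, $\mathbb E_0V\le\epsilon$, $\mathbb E_0D\le\epsilon$ and $\mathbb E_0D'\le\gamma''\epsilon$. The definition of $x$ gives $\bar wx\le V$ and $x\le\sqrt V$, so

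$$x=\bar wx+(1-\bar w)x\le V+(1-\bar w)_+\sqrt V.$$

The variable $\min(w_i,\tau)$ has mean $1-\gamma''$ and variance at most $\tau$. Hence

$$\mathbb E_0(1-\bar w)_+^2\le\mathbb E_0\Big(1-\frac1N\sum_i\min(w_i,\tau)\Big)^2\le(\gamma'')^2+\frac\tau N\le\gamma_m,$$

and so $\mathbb E_0x\le\epsilon+\sqrt{\gamma_m\epsilon}$. Now combine (10), (14), Jensen's inequality and $2\sqrt{\gamma'}+\sqrt{2\gamma''}\le\sqrt{6\gamma_m}$:

$$q\le2\alpha+2\epsilon+(1+\sqrt6)\sqrt{\gamma_m\epsilon}+\sqrt{2\,\mathbb E_0\Xi}+Q(w>c). \tag{15}$$

For the complete design, $\Xi=0$. Taking $c=\infty$ proves part (a).

### A.5 The $K$-fold design

**Many folds: $K\ge\sqrt n$.** Take $c=n^{1/8}$, fix $i$ with $w_i\le c$, and consider the terms in $\xi_i$. The term $j=i$ contributes at most $c/N$. The terms with $w_j>c$ contribute at most $N^{-1}\sum_{j\ne i}w_j\mathbf 1\{w_j>c\}$. The others contribute at most the standard deviation of $K^{-1}\sum_{F\in\mathcal F}f(F)$, where

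$$f(F)=\frac1m\sum_{j\in F}u_{F\cup\{i\},j}\,L_{ij}\,\mathbf 1\{w_j\le c\}\in[0,c].$$

Two distinct folds form a uniform edge of the Kneser graph, in which $m$-subsets of an $n$-set are adjacent when disjoint. Its eigenvalues are $(-1)^l\binom{n-m-l}{m-l}$ for $0\le l\le m$, with $l=0$ corresponding to constant functions [Lovász, 1979]. The covariance of $f$ at two distinct folds is therefore at most $\frac m{n-m}\operatorname{Var}f=\operatorname{Var}f/(K-1)$. So the average over folds has variance at most $2\operatorname{Var}f/K\le c^2/(2K)$. It follows that

$$\mathbb E_0\Xi\le Q(w>c)+2c/\sqrt K\le Q(w>n^{1/8})+2n^{-1/8}.$$

The last two terms of (15) thus tend to zero uniformly over $K\ge\sqrt n$.

**Few folds: $K<\sqrt n$.** Here we compare points within a fold, as in the analysis of cross-conformal prediction by averaging [Vovk and Wang, 2020; Barber et al., 2021].

Fix the partition, a fold $F$, and $G=F\cup\{N\}$. For $i\in G$, redefine $\sigma_i$ as the indicator of a miss after swapping $Z_i$ and $Z_N$, and put $t_i=\sigma_i\min(u_{G,i},\tau)$. Under $\mathbb E_0$, the variables $(t_i)_{i\in G}$ are exchangeable, with common mean $\bar t\ge q-\epsilon-\gamma''$. For $j\in F$,

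$$(m+1)^2\bar t^{\,2}\le\mathbb E_0\Big(\sum_{i\in G}t_i\Big)^2\le(m+1)\tau\bar t+(m+1)m\,\mathbb E_0[t_Nt_j].$$

Hence $\mathbb E_0[t_Nt_j]\ge(\bar t-\gamma')_+^2\ge y^2$, where $y=(q-\epsilon-\gamma_m)_+$.

By (8), a miss implies $\sum_{j\le n}v_jL_{Nj}\le\alpha\sum_{j\le n}v_j$. Multiply by $w_N\sigma_N/n$ and take expectations. By symmetry, the left side equals

$$\mathbb E_0[w_N\sigma_Nv_jL_{Nj}]\ge\mathbb E_0[t_Nt_jL_{Nj}]\ge\tfrac12\mathbb E_0[t_Nt_j]\ge\tfrac12y^2\qquad(j\in F).$$

Since $v_1,\dots,v_n$ are independent of $Z_N$, the right side is at most

$$\alpha q+\alpha\,\mathbb E_0\Big(\frac1n\sum_{j\le n}v_j-1\Big)_+\le\alpha(q+\epsilon+\eta_n),\qquad\eta_n=\mathbb E_0\Big(\frac1n\sum_{j\le n}w_j-1\Big)_+.$$

Thus $y^2\le2\alpha y+2\alpha(2\epsilon+\gamma_m+\eta_n)$, which forces $y\le2\alpha+2\epsilon+\gamma_m+\eta_n$. Therefore

$$q\le2\alpha+3\epsilon+2\gamma_m+\eta_n.$$

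Here $\gamma_m\le\pi(n^{-1/2})\to0$, and $\eta_n\to0$ by the law of large numbers in $L^1$. Taking $\delta_n$ to be the larger of the remainder bounds in the two cases proves part (b). $\square$

## Appendix B: Two lemmas for the constructions

**Lemma 1 (marks).** *Let $P$ be atomless, let $P(A),Q(A)>0$, and let $\mathsf p$ be a distribution on a finite set. There is a measurable function on $A$, called the mark, such that*

$$\int_{A\cap\{\mathrm{mark}=y\}}f\,\mathrm dP=\mathsf p(y)\int_Af\,\mathrm dP\qquad\text{for all }y\text{ and }f\in\{1,\ w,\ \min(w,\sqrt n)\}.$$

*In particular, the mark has law $\mathsf p$ under both $P(\cdot\mid A)$ and $Q(\cdot\mid A)$, and $\mathbb E_P[w\mid A,\mathrm{mark}]=Q(A)/P(A)$. If $A=\mathbb R^d$ and $I\subseteq[n]$ is determined by the marks of $X_1,\dots,X_N$, then $\sum_{j\in I}w_j=|I|+o_{\mathbb P}(n)$.*

*Proof.* The range of a finite atomless $\mathbb R^3$-valued measure is convex [Lyapunov, 1940]. Every measurable set therefore has a subset carrying any prescribed common fraction of the three integrals. Applying this repeatedly gives the mark.

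For the last statement, condition on the marks. The $w_j$ remain independent, and the means of $w_j$ and $\min(w_j,\sqrt n)$ are unchanged. The latter has variance at most $\sqrt n$. Hence

$$\mathbb E\Big|\sum_{j\in I}(w_j-1)\Big|\le2n\,\mathbb E_P(w-\sqrt n)_++n^{3/4}=o(n).\qquad\square$$

Let $h(B,x)$ be a nonnegative integer-valued function of a multiset $B$ of $n-1$ covariates and a point $x$. Put $B_j=\{X_l:l\le n,\ l\ne j\}$. Call $j\le n$ a *rival* if $h(B_j,X_j)\ge h(B_j,X_N)$.

**Lemma 2 (rivals).** *For every such $h$ there is a symmetric predictor for which, outside an event of probability at most $1/n$,*

$$v_N+\sum_{j\ \mathrm{rival}}v_j<\alpha\sum_{j\le N}v_j\quad\Longrightarrow\quad Y_N\notin\widehat C.$$

*Proof.* Choose $b$ so that $\max_i|Y_i|<b/2$ with probability at least $1-1/n$. Let the model fitted on covariates $B$ be $b\,h(B,\cdot)$. On that event, every non-rival $j$ satisfies

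$$\widehat\mu_{-j}(X_N)-R_j\ge b\big(h(B_j,X_N)-h(B_j,X_j)\big)-|Y_j|>b/2>Y_N.$$

Under the stated condition, the non-rivals have normalized weight above $1-\alpha$. The lower endpoint in (2) then exceeds $Y_N$. $\square$

## Appendix C: Proof of Theorem 2

**The linear term.** Take $s\in(\epsilon,\alpha+\epsilon)$ and a set $A_0$ with $Q(A_0)=s$. Let $\widehat w$ equal $w(s-\epsilon)/s$ on $A_0$ and $w(1-s+\epsilon)/(1-s)$ elsewhere. This fixed function is normalized and has error $\epsilon$.

Take $h(B,x)=\mathbf 1\{x\in A_0\}$. When $X_N\in A_0$, the rivals' share of the weight tends to $s-\epsilon<\alpha$, and the test point's share tends to zero. Lemma 2 gives $\underline M\ge s$, and so $\underline M\ge\alpha+\epsilon$.

**Parameters.** Put

$$\ell=\min(m,\Lambda),\qquad\theta=\frac1{5\ell},\qquad g=\frac{\pi(\ell/m)}{10\ell}.$$

The properties of $\pi$ give $\max(\gamma_m/\Lambda,1/m)\le10g\le\gamma_m$. Since $32\sqrt{10}<102$, it suffices to prove $\underline M\ge\sqrt{g\epsilon}/32$. If $\epsilon>g$, the linear term already gives this. So assume $\epsilon\le g$, and put $\rho=\frac12\sqrt{\epsilon/g}\le\frac12$.

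Because $P$ is atomless, the most powerful test at level $\ell/m$ can be taken to be the indicator of a set of $P$-measure $\ell/m$. Halving this set by Lyapunov's theorem gives a set $A$, not depending on $n$, with

$$a:=P(A)=\frac\ell{2m},\qquad Q(A)=\frac{\pi(\ell/m)}2\le\frac12,\qquad\theta\,Q(A)=g.$$

Let $k=\lfloor\rho\theta an\rfloor$. For $r\ge k$, put

$$p_r=\mathbb P\{\operatorname{Bin}(r,\theta)=k\},\qquad J(r)=\lceil1/(4p_r)\rceil,$$

and let $J(r)=1$ for $r<k$. By Lemma 1, choose sets $H_\nu\subset A$ for $\nu\le\max_{r\le n+4\ell+2}J(r)$ whose indicators are i.i.d. Bernoulli$(\theta)$ given $A$, under both $P$ and $Q$. Each has $Q(H_\nu)=g$.

Call $r$ *typical* if $|r-an|\le n^{2/3}$. Uniformly over $r$ within $4\ell+2$ of a typical value, $k/r\to\rho\theta$ and $p_r\to0$. For such $r$ and large $n$, two facts hold.

First, $J$ is nondecreasing, since $p_{r+1}/p_r=(1-\theta)(r+1)/(r+1-k)<1$.

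Second, for $i\le k$ the ratio of the binomial probabilities at $i-1$ and $i$ is at most

$$\frac{k(1-\theta)}{(r-k+1)\theta}\to\frac{\rho(1-\theta)}{1-\rho\theta}<\frac12.$$

Summing a geometric series gives

$$\mathbb P\{\operatorname{Bin}(r,\theta)\le i\}\le2\,\mathbb P\{\operatorname{Bin}(r,\theta)=i\},\qquad i\le k. \tag{16}$$

**The learner.** Suppose its input has $r'$ points in $A$. It *trims* $H_\nu$ if $\nu\le J(r'+4\ell+2)$ and the input has at most $k-2$ points in $H_\nu$. With $E\subseteq A$ the union of the trimmed sets, it returns

$$\widehat w=\frac{w\,\mathbf 1_{E^c}}{1-Q(E)}.$$

This function is normalized and has total variation error $Q(E)$. It is at most $2w$ everywhere and at least $w$ outside $A$.

For typical $r'$, using $\binom{r'+4\ell+2}k\ge\binom{r'+2}k$ and $(1-\theta)^{-4\ell}\le e$,

$$\frac{\mathbb P\{\operatorname{Bin}(r',\theta)=k-2\}}{p_{r'+4\ell+2}}\le\frac{k(k-1)}{(r'+2)(r'+1)\theta^2}\,(1-\theta)^{-4\ell}\le e\rho^2+o(1).$$

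By (16), the expected number of trimmed sets given such an $r'$ is at most $e\rho^2/2+o(1)$. Since $r'$ is typical with probability tending to one,

$$\mathbb E\,Q(E)\le eg\rho^2/2+o(1)=e\epsilon/8+o(1).$$

The learner therefore has error at most $\epsilon$ for large $n$.

**The predictor.** Apply Lemma 2 to

$$h(B,x)=\mathbf 1\{x\in A\}\Big(1+\min_{\nu\le J(|B\cap A|+2)}\big|(B\cup\{x\})\cap H_\nu\big|\Big).$$

**The failure event.** Let $r$ count the points of $X_1,\dots,X_N$ in $A$. Let $\mathcal E$ be the event that:

- $X_N\in A$ and $r$ is typical;
- exactly one of $H_1,\dots,H_{J(r)}$ contains at most $k$ of the $N$ points;
- that set, denoted $H$, contains exactly $k$ of them, including $X_N$.

Given $X_N\in A$ and a typical $r$, the sets have independent binomial counts. By (16), the conditional probability of $\mathcal E$ is at least

$$J(r)\,p_r\,\frac kr\,(1-2p_r)^{J(r)-1}\ge\frac k{8r},$$

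because $J(r)p_r\ge1/4\ge(J(r)-1)p_r$. Hence

$$\mathbb P(\mathcal E)\ge g\rho/8-o(1)=\sqrt{g\epsilon}/16-o(1). \tag{17}$$

On $\mathcal E$, every rival lies in $H$. If $X_j\notin A$, then $h(B_j,X_j)=0<h(B_j,X_N)$. If $X_j\in A\setminus H$, then $|B_j\cap A|+2=r$. Deleting one of the $N$ points leaves at least $k$ in each of the first $J(r)$ sets other than $H$. So $h(B_j,X_j)=k$, while $h(B_j,X_N)=k+1$.

**The rivals lose their weight.** Work on $\mathcal E$, and let $X_j\in H$ with $j\le n$. Call a held-out set $F\ni j$ *crowded* if more than $4\ell$ of its other points lie in $A$.

If $F$ is not crowded, the input to $\widehat w_{-F}$ has $r-2-4\ell\le r'\le r-2$, so $J(r'+4\ell+2)\ge J(r)$. The input lacks both $X_j$ and $X_N$, so it has at most $k-2$ points in $H$. Thus $H$ is trimmed and $\widehat w_{-F}(X_j)=0$.

Given $\mathcal E$, $r$ and $X_j\in H$, the other training indices in $A$ form a uniform $(r-2)$-subset of $[n]\setminus\{j\}$. For large $n$ we have $r/(n-1)\le\ell/m$. A fixed $F\ni j$ is therefore crowded with conditional probability at most

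$$\kappa:=\binom{m-1}{4\ell}\Big(\frac\ell m\Big)^{4\ell}\le\Big(\frac e4\Big)^{4\ell}\le e^{-\ell}.$$

If $\ell=m$, then $\kappa=0$. Otherwise $\ell=\Lambda$, and

$$8\kappa\sqrt{g\epsilon}\le\frac8{\sqrt{10}}\,e^{-\Lambda}\sqrt{\gamma_m\epsilon}\le e^{1-\Lambda}\sqrt{\gamma_m\epsilon}\le\alpha.$$

So $8\kappa\sqrt{g\epsilon}\le\alpha$ in both cases.

Given the membership of all points in $A$ and in the sets $H_\nu$, a training point in $A$ has mean true weight $Q(A)/a$. Since $\widehat w\le2w$,

$$\mathbb E\Big[\sum_{j\ \mathrm{rival}}v_j\ \Big|\ \mathcal E\Big]\le2k\kappa\,\frac{Q(A)}a\le n\kappa\sqrt{g\epsilon}\le\frac{\alpha n}8.$$

By Markov's inequality, the rivals have total weight below $\alpha n/4$ with conditional probability at least $1/2$. Also, with probability tending to one,

$$\sum_{j\le N}v_j\ge\sum_{j\le n,\ X_j\notin A}w_j\ge\frac n3,\qquad v_N\le2w_N<\frac{\alpha n}{12}.$$

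When all three bounds hold, the condition of Lemma 2 is met. With (17), this gives $\underline M\ge\sqrt{g\epsilon}/32$. $\square$

## Appendix D: Proof of Theorem 3

### D.1 Upper bound

Use the notation of A.1 with $m=1$ and $c=\sqrt n$, so that $\sigma_i\in\{0,1\}$. Put

$$e_{ij}=(1-\alpha)(w_j-u_{ij})+\alpha o_{ij}.$$

If $\sigma_i=1$, then (8) gives $\sum_{j\ne i}(u_{ij}+o_{ij})(L_{ij}-\alpha)\le0$. Replacing $u_{ij}+o_{ij}$ by $w_j$ raises the $j$th term by at most $e_{ij}$. Hence

$$\sum_jw_j(L_{ij}-\alpha)\le c+\sum_{j\ne i}e_{ij}.$$

Multiply by $w_i\sigma_i/N^2$ and sum over $i$. With $S=N^{-1}\sum_iw_i\sigma_i$, the tournament inequality gives

$$\frac{S^2}2\le\alpha\bar wS+D^*,\qquad D^*=\frac{c\bar w}N+\frac1{N^2}\sum_{i\ne j}w_ie_{ij}.$$

By (9), $\mathbb E_0D^*\le\epsilon+c/N$. Solving the quadratic,

$$S\le\alpha\bar w+\sqrt{\alpha^2\bar w^2+2D^*}\le\alpha\bar w+\alpha|\bar w-1|+\sqrt{\alpha^2+2D^*}.$$

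Since $q\le\mathbb E_0S+Q(w>c)$, Jensen's inequality gives

$$q\le\alpha+\sqrt{\alpha^2+2\epsilon+2c/N}+\alpha\,\mathbb E_0|\bar w-1|+Q(w>c).$$

Letting $n\to\infty$ proves (6).

### D.2 Lower bound

Fix a rational $t\in(0,1/2)$ with $s_t<1$. Fix positive numbers $s<s_t$, $s_0<2\alpha$ and $\lambda<\epsilon/(ts^2)$. Choose an integer $L$ such that $tL$ is an integer and

$$s_0\,\frac{L+1}{2L}<\alpha,\qquad s\Big(\frac{L+1}{2L}-t(1-t)\Big)<\alpha. \tag{18}$$

We show that

$$\underline M\ge e^{-\lambda}s_0+(1-e^{-\lambda})s. \tag{19}$$

**Marks.** Put $k=\lfloor sN\rfloor$, $p=\mathbb P\{\operatorname{Bin}(N,1/n)=N-k\}$ and $J=\lceil\lambda/p\rceil$. By Lemma 1, attach to each $x$ the following mutually independent marks:

- membership in sets $C_1,\dots,C_J$, each of probability $1/n$;
- membership in a set $A_0$ of probability $s_0$;
- a label $(\zeta_1(x),\zeta_2(x))$, uniform on $\{0,\dots,L-1\}^2$.

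For a multiset $B$, let $\iota(B)$ be the least $\nu$ such that $C_\nu$ contains at least $N-k$ points of $B$. Set $\iota(B)=J+1$ if there is no such $\nu$. Deleting points cannot decrease $\iota$. Define also

$$\phi(B,x)=\Big(\zeta_1(x)+\zeta_2(x)+\sum_{z\in B}\zeta_2(z)\Big)\bmod L.$$

Beyond $N-k$, successive probabilities of $\operatorname{Bin}(N,1/n)$ and of $\operatorname{Bin}(N-2,1/n)$ have ratio $O(1/n)$. Also $p\to0$ and $\binom{N-2}{N-k}/\binom N{N-k}\to s^2$. Hence

$$\mathbb P\{\operatorname{Bin}(N,1/n)\ge N-k\}\sim p,\qquad\mathbb P\{\operatorname{Bin}(N-2,1/n)\ge N-k\}\sim s^2p. \tag{20}$$

**The learner.** On $\{0,\dots,L-1\}$, let $\omega$ equal $2$ at the lowest $tL$ values, $0$ at the highest $tL$ values, and $1$ elsewhere. On input $B$, return $\widehat w(x)=w(x)\,\omega(\phi(B,x))$ if $\iota(B)\le J$, and $\widehat w=w$ otherwise.

For fixed $B$, the value $\phi(B,X)$ is uniform under $Q$. So $\widehat w$ is normalized, with total variation error $t\,\mathbf 1\{\iota(B)\le J\}$. By (20) and a union bound, its expected error is at most $t\lambda s^2+o(1)$. This is below $\epsilon$ for large $n$.

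**The predictor.** Apply Lemma 2 to

$$h(B,x)=(L+1)\,\iota(B\cup\{x\})+\big(1+\phi(B,x)\big)\,\mathbf 1\{\iota(B)\le J\ \text{ or }\ x\in A_0\}.$$

The second term is at most $L$, so it only breaks ties in the first.

**Equidistribution.** Write $\phi_j=\phi(B_j,X_j)$, $\phi_j'=\phi(B_j,X_N)$ and $\Sigma=\sum_{i\le N}\zeta_2(X_i)$. Modulo $L$,

$$\phi_j=\zeta_1(X_j)+\Sigma-\zeta_2(X_N),\qquad\phi'_j=\zeta_1(X_N)+\Sigma-\zeta_2(X_j).$$

Thus $(\phi_j,\phi'_j)$ is the image of the label of $X_j$ under a bijection that is the same for all $j$.

Let $I\subseteq[n]$ be determined by the membership marks. The labels are independent of those marks, so each label occurs $|I|/L^2+o_{\mathbb P}(n)$ times in $I$. Applying Lemma 1 to each label class gives, for every fixed function $f$,

$$\sum_{j\in I}w_jf(\phi_j,\phi'_j)=\frac{|I|}{L^2}\sum_{y,y'}f(y,y')+o_{\mathbb P}(n). \tag{21}$$

Apply this to $\{j:\iota(B_j)\le J\}$ and to its complement. Since $\omega$ has mean one, $\sum_{j\le n}v_j=n+o_{\mathbb P}(n)$. Also $v_N\le2w_N=o_{\mathbb P}(n)$.

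**First failure event.** Let $\nu=\iota(\{X_1,\dots,X_N\})$. Suppose that $\nu=J+1$ and $X_N\in A_0$. By (20), the probability of this event tends to $e^{-\lambda}s_0$.

On this event every weight is exact, and the rivals are the points of $A_0$ with $\phi_j\ge\phi'_j$. By (21), their total weight is $ns_0(L+1)/(2L)+o_{\mathbb P}(n)$.

**Second failure event.** Suppose that $\nu\le J$, that $C_\nu$ contains exactly $N-k$ of the $N$ points, and that $X_N\notin C_\nu$. By (20), the probability of this event tends to $(1-e^{-\lambda})s$.

If $X_j\in C_\nu$, then $\iota(B_j\cup\{X_j\})=\nu<\iota(B_j\cup\{X_N\})$, so $j$ is not a rival. For the other $k-1$ training points, both of these indices equal $\nu$, as does $\iota(B_j)$. Such a point has weight $w_j\omega(\phi_j)$ and is a rival exactly when $\phi_j\ge\phi'_j$. By (21), the rivals have total weight

$$\frac{ns}{L^2}\sum_{y=0}^{L-1}\omega(y)(y+1)+o_{\mathbb P}(n)=ns\Big(\frac{L+1}{2L}-t(1-t)\Big)+o_{\mathbb P}(n).$$

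**Conclusion.** The two events are disjoint. By (18) and Lemma 2, the interval misses $Y_N$ on each of them, apart from a set of vanishing probability. This proves (19). Letting $s_0\uparrow2\alpha$, $s\uparrow s_t$ and $\lambda\uparrow\epsilon/(ts_t^2)$ gives (7) for rational $t$, and continuity gives it for all admissible $t$.

Finally, $s_t-2\alpha=2s_tt(1-t)$, so (7) implies

$$\liminf_{\epsilon\to0}\frac{\underline M-2\alpha}\epsilon\ge\frac{s_t-2\alpha}{ts_t^2}=\frac{2(1-t)}{s_t}.$$

The right side tends to $1/\alpha$ as $t\to0$. Together with (6), this completes the proof. $\square$
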